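# A proximal point algorithm converging strongly for cancelling errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the algorithm $x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}(x_n)+e_n$ for a maximal monotone operator with a zero in a Hilbert space, where $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\beta_n>0$. Boikanyo and Moroşanu required $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$. We prove strong convergence under a weaker condition, which involves sums of consecutive errors. For explicit dyadic steps $\beta_n\to\infty$, we determine exactly which concave moduli of continuity of these sums make the zero operator the worst case in infinite dimension. We also treat pairwise orthogonal errors, assuming that $\alpha_n$ and $\|e_n\|$ vary by a bounded factor on blocks of unit $\alpha$-mass. With dyadic steps, convergence for all operators then holds if and only if $\|e_n\|=o(\sqrt{\alpha_n}/\log(1/\alpha_n))$, and no choice of steps does better. With steps that also vary by a bounded factor on these blocks, the exact condition is $\|e_n\|=o(\alpha_n^{3/4})$.

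**Keywords** Proximal point algorithm · Monotone operator · Strong convergence · Non-summable errors · Kushner–Clark condition

## 1 Introduction

Throughout, $H$ is a real Hilbert space. An operator $A\subset H\times H$ is monotone if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in A$, and maximal monotone if it also has no proper monotone extension. All operators $A$ below are maximal monotone, with $F:=A^{-1}(0)\ne\emptyset$. The resolvents $J_\beta=(\mathrm{Id}+\beta A)^{-1}$, $\beta>0$, are then everywhere defined and firmly nonexpansive. We write $P_F$ for the projection onto $F$.

Rockafellar [13] proved weak convergence of the proximal point algorithm (PPA) for summable errors. Kamimura and Takahashi [7] and Xu [15] obtained strong convergence by adding an anchor, which leads to

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}(x_n)+e_n,\qquad n\ge0. \tag{1}$$

Boikanyo and Moroşanu [3, Theorem 1] showed that $x_n\to P_Fu$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\to\infty$ and

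$$\sum\|e_n\|<\infty\qquad\text{or}\qquad\|e_n\|/\alpha_n\to0. \tag{2}$$

Wang and Cui [14] relaxed the condition on the steps to $\liminf\beta_n>0$. Recent work on non-summable errors [11, 17] also imposes bounds on the individual norms $\|e_n\|$. Random errors in anchored iterations are studied in [4, 12].

A condition on norms cannot detect cancellation. For $A=0$, only sums of consecutive errors matter, and the right hypothesis is the Kushner–Clark condition of stochastic approximation [9, 16]. Our aim is to find out how much cancellation survives the nonlinear resolvents.

Theorem 1 gives a condition on such sums which is implied by (2) and applies to all steps bounded away from zero. It becomes much weaker for a suitable choice of the steps. Theorems 2 and 3 show in what sense the outcome is optimal. For example, let $\alpha_n=1/(n+2)$, so that the second condition in (2) reads $\|e_n\|=o(1/n)$. For pairwise orthogonal errors whose norms vary by a bounded factor on the intervals $[n,2n]$, we obtain the following necessary and sufficient conditions.

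| Operators | Steps | Condition on the norms of the errors |
|---|---|---|
| all maximal monotone | $(n+2)^b$, $b\ge0$ | $o(n^{-3/4})$ |
| all maximal monotone | dyadic, see (6) | $o(n^{-1/2}/\log n)$ |
| all subdifferentials | $(n+2)^b$, $b\ge0$ | $o(n^{-1/2}/\log n)$ |

Several tools come from other subjects. The chaining argument is that of Rademacher and Menshov (see [8]) and of Young [18]. Testing against sequences of bounded quadratic variation is modelled on the $U^2$–$V^2$ duality [6]. Young integration has been applied to sweeping processes and monotone equations in [2, 5]. Our dyadic steps resemble the schedules used in [1] to accelerate gradient descent.

## 2 Main results

From now on we assume that

$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\inf\beta_n>0. \tag{3}$$

We say that (1) *converges for $A$* if $x_n\to P_Fu$ strongly for all $u,x_0\in H$.

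Intervals of indices consist of integers. For a sequence $\{c_n\}$ we write $c(I)=\sum_{n\in I}c_n$. Let $s_0=0$, and let $s_{j+1}$ be the least integer such that the *window* $W_j=[s_j,s_{j+1})$ satisfies $\alpha(W_j)\ge1$. Then $\alpha(W_j)<2$.

A *chain* on $W_j$ is a family of sets $T_0\subset T_1\subset\dots\subset T_L=W_j$ with $s_j\in T_0$. It assigns an interval $I_t=[t,t^+)$ to each $t\in W_j$, as follows.

- If $t\in T_0$, then $t^+$ is the first element of $T_0\cup\{s_{j+1}\}$ after $t$.
- If $t\in T_k\setminus T_{k-1}$ with $k\ge1$, then $t^+$ is the first element of $T_{k-1}\cup\{s_{j+1}\}$ after $t$. In this case we let $t^-$ be the predecessor of $t$ in $T_k$, and put $\kappa_t=\beta([t^-,t))/\beta_{t^-}$.

Minimizing over all chains, define

$$\Gamma_j=\min\Bigg\{\sum_{t\in T_0}\|e(I_t)\|+\sum_{k=1}^L\Big(\sum_{t\in T_k\setminus T_{k-1}}\kappa_t^2\|e(I_t)\|^2\Big)^{1/2}\Bigg\}. \tag{4}$$

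The trivial chain $T_0=W_j$ gives $\Gamma_j\le\sum_{n\in W_j}\|e_n\|$. Thus (2) implies $\Gamma_j\to0$.

We shall also use a more explicit quantity. For a positive sequence $\mu=\{\mu_n\}$, let

$$\omega_j^\mu(r)=\max\{\|e(I)\|:\ I\subset W_j\text{ an interval},\ \mu(I)\le r\mu(W_j)\},\qquad D_j^\mu=\int_0^\infty\frac{\omega_j^\mu(r)}{r^{3/2}}\,dr,$$

where the empty interval is allowed. Integration over the intervals $[2^{2-k},2^{3-k}]$ gives

$$\sum_{k\ge0}2^{k/2}\omega_j^\mu(2^{2-k})\le4D_j^\mu. \tag{5}$$

Cut $[0,1)$ into consecutive intervals, closed on the left and open on the right, of lengths $\mu_n/\mu(W_j)$, $n\in W_j$. We call them the *$\mu$-cells*. Let $g(n)$ be the least $k\ge0$ such that the $\alpha$-cell of $n$ contains a multiple of $2^{-k}$. The *dyadic steps* are

$$\beta_n=a_j^{-2}\,3^{-g(n)}\quad(n\in W_j),\qquad a_j=\min_{n\in W_j}\alpha_n. \tag{6}$$

The $\alpha$-cell of $n$ has length between $a_j/2$ and $2^{1-g(n)}$. Hence $\beta_n\ge a_j^{-2}(a_j/4)^{\log_23}\to\infty$, so these steps are among those allowed in [3].

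We need the following special case of a lemma of Xu.

**Lemma 1** [15, Lemma 2.5]. *If $\delta_n\ge0$ and $\delta_{n+1}\le(1-\alpha_n)\delta_n+\alpha_nc_n$, with $\{\alpha_n\}$ as in (3) and $\limsup c_n\le0$, then $\delta_n\to0$.*

**Theorem 1** *Let $A$ be maximal monotone with $F\neq\emptyset$, and assume (3). Suppose that one of the following holds:*

- (a) *$\Gamma_j\to0$;*
- (b) *the steps are dyadic and $D_j^\alpha\to0$;*
- (c) *$A=\partial\varphi$ for a proper, convex, lower semicontinuous function $\varphi$, and $D_j^\beta\to0$.*

*Then, for all $u,x_0\in H$, the sequence (1) converges strongly to $P_Fu$.*

*Proof* After a translation, $P_Fu=0$. In case (c) we normalize $\min\varphi=\varphi(0)=0$. On the window $W=W_j=[s,s')$, restart the unanchored PPA from $0$:

$$z_s=0,\qquad v_n=J_{\beta_n}(z_n),\qquad z_{n+1}=v_n+e_n,\qquad M_j=\max_{s\le n\le s'}\|z_n\|. \tag{7}$$

There are four steps. The first two show that $M_j\to0$.

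*Step 1: An estimate on one window.* Put $b_n=z_n-v_n\in\beta_nAv_n$. Then $\langle b_n,v_n\rangle\ge0$ and $\|v_n\|\le M_j$. Define $B\ge0$ by

$$B^2=\sum_{n\in W}\big(\|b_n\|^2+2\langle b_n,v_n\rangle\big).$$

A *system* is a set of triples $(m_i,n_i,\kappa_i)$ such that $m_i<n_i$ belong to $W$, the intervals $[m_i,n_i)$ are disjoint, and $\kappa_i\ge1$. We fix a class $\mathcal F$ of systems.

- In cases (a) and (b), $\mathcal F$ consists of the systems with $\kappa_i\ge\beta([m_i,n_i))/\beta_{m_i}$ for all $i$.
- In case (c), $\mathcal F$ consists of the systems with all $\kappa_i=1$ and $\sum_i\varphi(v_{m_i})\beta((m_i,n_i))\le B^2$.

Either class is stable under deleting triples and under decreasing the $n_i$. For $\xi:W\to H$ put

$$[\xi]=\sup_{\mathcal F}\Big(\sum_i\kappa_i^{-2}\|\xi_{n_i}-\xi_{m_i}\|^2\Big)^{1/2}.$$

Suppose that $G\ge0$ satisfies

$$\sum_{n\in W}\langle e_n,\xi_n\rangle\le G\max\Big\{\max_n\|\xi_n\|,\ [\xi]\Big\}\quad\text{for all }\xi:W\to H. \tag{8}$$

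We claim that $M_j\le20G$.

We first localize (8). Let $I_i\subset W$ be disjoint intervals, and let $\psi$ vanish outside their union. Suppose that $\|\psi_n\|\le\rho_i$ and $\|\psi_n-\psi_m\|\le\|\xi_n-\xi_m\|$ for $m,n\in I_i$. Then

$$\sum_{n\in W}\langle e_n,\psi_n\rangle\le G\Big([\xi]+2\big(\textstyle\sum_i\rho_i^2\big)^{1/2}\Big). \tag{9}$$

Indeed, take a system in $\mathcal F$. Its triples with both endpoints in the same $I_i$ contribute at most $[\xi]^2$ to the sum defining $[\psi]^2$. Any other triple $(m,n,\kappa)$ contributes at most $2\|\psi_m\|^2+2\|\psi_n\|^2$. Each $I_i$ contains at most one left endpoint and at most one right endpoint of these other triples. So $[\psi]^2\le[\xi]^2+4\sum\rho_i^2$, and (9) follows from (8).

Apply (9) with singletons $I_i$, $\psi=e$ and $\xi=0$. This gives

$$\sum_{n\in W}\|e_n\|^2\le4G^2. \tag{10}$$

Next, for every $p\in H$,

$$\begin{aligned}\|z_{k+1}-p\|^2&=\|v_k-p\|^2+2\langle e_k,v_k-p\rangle+\|e_k\|^2,\\ \|v_k-p\|^2&=\|z_k-p\|^2-\|b_k\|^2-2\langle b_k,v_k-p\rangle.\end{aligned} \tag{11}$$

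Write $V=[v]$ and $X=\max\{M_j,B\}$. Sum (11) with $p=0$ over $[s,n)$, for each $n\le s'$. Using (10), and (9) with the single interval $[s,n)$ and $\xi=v$, we get

$$X^2\le2G(V+2X)+4G^2. \tag{12}$$

To bound $V$, take a system in $\mathcal F$ and put

$$I_i=[m_i,n_i),\qquad\rho_i=\kappa_i^{-1}\max_{k\in I_i}\|v_k-v_{m_i}\|.$$

The stability of $\mathcal F$ gives $\sum\rho_i^2\le V^2$. Let $\psi_k=\kappa_i^{-2}(v_k-v_{m_i})$ on $I_i$, and $\psi_k=0$ elsewhere. By (9), $\sum\langle e_k,\psi_k\rangle\le3GV$. Now sum (11) with $p=v_{m_i}$ over $I_i$, multiply by $\kappa_i^{-2}$ and add. The result is

$$\sum_i\kappa_i^{-2}\|z_{n_i}-v_{m_i}\|^2\le6GV+4G^2+2R,\qquad R:=\sum_i\kappa_i^{-2}\sum_{m_i<k<n_i}\langle b_k,v_{m_i}-v_k\rangle.$$

In cases (a) and (b), monotonicity yields

$$\langle b_k,v_{m_i}-v_k\rangle\le\frac{\beta_k}{\beta_{m_i}}\langle b_{m_i},v_{m_i}-v_k\rangle\le\frac{\beta_k}{\beta_{m_i}}\,\kappa_i\rho_i\|b_{m_i}\|,$$

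so that $R\le\sum_i\rho_i\|b_{m_i}\|\le BV$. In case (c), $\langle b_k,v_{m_i}-v_k\rangle\le\beta_k\varphi(v_{m_i})$, so that $R\le B^2$.

Since $\|v_{n_i}-v_{m_i}\|^2\le2\|z_{n_i}-v_{m_i}\|^2+2\|b_{n_i}\|^2$, taking the supremum over $\mathcal F$ gives, in all cases,

$$V^2\le(12G+4B)V+8G^2+6B^2.$$

Here $V$ is finite, hence $V\le15G+7B$. By (12), $X^2\le18GX+34G^2$, and so $X\le20G$. This proves the claim.

*Step 2: Verification of (8).* For every chain and every $\xi:W\to H$,

$$\sum_{n\in W}\langle e_n,\xi_n\rangle=\sum_{t\in T_0}\langle e(I_t),\xi_t\rangle+\sum_{k=1}^L\ \sum_{t\in T_k\setminus T_{k-1}}\langle e(I_t),\xi_t-\xi_{t^-}\rangle. \tag{13}$$

To see this, let $\pi_k(n)$ be the last element of $T_k$ not exceeding $n$. Then $\xi_{\pi_k(n)}-\xi_{\pi_{k-1}(n)}$ is the sum of $\xi_t-\xi_{t^-}$ over those $t\in T_k\setminus T_{k-1}$ for which $n\in I_t$. Since $\pi_L(n)=n$, summing over $k$ gives (13). Note that, for fixed $k$, the intervals $[t^-,t)$ are disjoint.

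(a) By (13) and the Cauchy–Schwarz inequality, (8) holds with $G=\Gamma_j$.

(b) Take $T_k=\{n\in W:g(n)\le k\}$. Then $T_0=\{s\}$ and $|T_k|\le2^k$. Let $t\in T_k\setminus T_{k-1}$. The cells of the indices in $I_t$ contain no multiple of $2^{1-k}$, so $\|e(I_t)\|\le\omega_j^\alpha(2^{1-k})$.

The cells of the indices in $(t^-,t)$ lie strictly between two consecutive multiples of $2^{-k}$. Hence, for each $l\ge1$, at most $2^{l-1}$ of these indices have $g(n)=k+l$. As $g(t^-)\le k$,

$$\kappa_t\le1+\sum_{l\ge1}2^{l-1}3^{-l}=2.$$

By (5), $\Gamma_j\le8D_j^\alpha$, and we are in case (a).

(c) We use the $\beta$-cells. Let $\Phi:[0,1)\to\mathbb R$ equal $\varphi(v_n)$ on the cell of $n$. For a dyadic interval $Q=[i2^{-k},(i+1)2^{-k})\subset[0,1)$, let $t(Q)$ be the first index minimizing $\varphi(v_n)$ among those whose cells meet $Q$. Put

$$T_k=\{t(Q):|Q|=2^{-k}\}.$$

We have $t(Q)=t(Q')$ for one of the halves $Q'$ of $Q$, so these sets increase with $k$. Moreover $|T_k|\le2^k$, $T_k=W$ for large $k$, and $T_0=\{s\}$ because $v_s=0$.

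If an interval $I\subset W$ misses $T_k$, the union of its cells contains no dyadic interval of length $2^{-k}$. Hence $\beta(I)\le2^{1-k}\beta(W)$. For $t\in T_k\setminus T_{k-1}$, choose $Q$ of length $2^{-k}$ with $t^-=t(Q)$. We obtain

$$\|e(I_t)\|\le\omega_j^\beta(2^{2-k}),\qquad\varphi(v_{t^-})\beta((t^-,t))\le2\beta(W)\int_Q\Phi.$$

Different $t\in T_k\setminus T_{k-1}$ give different $Q$, and

$$2\beta(W)\int_0^1\Phi=2\sum_{n\in W}\beta_n\varphi(v_n)\le2\sum_{n\in W}\langle b_n,v_n\rangle\le B^2.$$

Thus, for each $k$, the triples $(t^-,t,1)$ form a system in $\mathcal F$. By (13) and (5), (8) holds with $G=4D_j^\beta$.

In all three cases, Step 1 gives $M_j\to0$.

*Step 3: The anchor $0$.* Let $x_0'=x_0$ and $x'_{n+1}=(1-\alpha_n)J_{\beta_n}(x'_n)+e_n$. For $n\in W_j$,

$$\|x'_{n+1}-z_{n+1}\|\le(1-\alpha_n)\|x'_n-z_n\|+\alpha_nM_j.$$

Therefore

$$\|x'_n\|\le\|x'_{s_j}\|\prod_{k=s_j}^{n-1}(1-\alpha_k)+2M_j,\qquad s_j\le n\le s_{j+1}.$$

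The product over a whole window is less than $1/2$. It follows that $x'_{s_j}\to0$, and then that $x_n'\to0$.

*Step 4: The anchor $u$.* We apply the usual argument for (1) (cf. [3, 14]) to $d_n=x_n-x_n'$. Let $y_n=J_{\beta_n}(x_n)$ and $y'_n=J_{\beta_n}(x'_n)$. Then $y_n'\to0$ and

$$d_{n+1}=\alpha_nu+(1-\alpha_n)(y_n-y_n'),$$

so $\|d_n\|\le\|u\|$ by induction. Put $\eta_n=d_n-(y_n-y'_n)$. Firm nonexpansiveness gives $\|y_n-y_n'\|^2\le\|d_n\|^2-\|\eta_n\|^2$. Hence

$$\|d_{n+1}\|^2\le(1-\alpha_n)\|d_n\|^2+\alpha_nc_n,\qquad c_n=2\langle u,d_{n+1}\rangle-\frac{1-\alpha_n}{\alpha_n}\|\eta_n\|^2.$$

Suppose that $c_n\ge\delta>0$ along a subsequence. Along it $\eta_n\to0$, so $Ay_n\ni(x_n-y_n)/\beta_n\to0$. Passing to a further subsequence, $y_n\rightharpoonup p$, and $p\in F$ because $A$ is demiclosed. Then $d_{n+1}\rightharpoonup p$, and $2\langle u,p\rangle\ge\delta$. This contradicts $P_Fu=0$.

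Thus $\limsup c_n\le0$. Lemma 1 gives $d_n\to0$, and so $x_n\to0$. □

We turn to necessary conditions. Part (ii) of the next lemma rests on the classical reflection formula of Lindley and Skorokhod.

**Lemma 2** *Assume (3), let $0\in F$, and define $M_j$ by (7).*

- (i) *If (1) converges for $A$, then $M_j\to0$.*
- (ii) *Suppose that the errors lie in a closed subspace of $H$ identified with an $L^2$ space, and that $A$ is the normal cone operator of $\{f\in L^2:f\le0\}$. Put $E_n=e([s_j,n))$. Then, for any steps,*

$$M_j\ge\Big\|\max_{s_j\le n\le s_{j+1}}E_n\Big\|-\|e(W_j)\|,$$

*where the maximum is pointwise.*

*Proof* (i) Take $u=0$. Then $\|x_{n+1}-z_{n+1}\|\le\|x_n-z_n\|+\alpha_n\|x_n\|$ on $W_j$. Hence $M_j\le4\sup_{n\ge s_j}\|x_n\|\to0$.

(ii) Here $J_\beta(f)=\min\{f,0\}$ for all $f\in L^2$ and $\beta>0$. Induction gives $\min\{z_n,0\}=E_n-\max_{s_j\le k\le n}E_k$. Take $n=s_{j+1}$. □

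By (i), convergence for $A=0$ implies the *Kushner–Clark condition*

$$\varepsilon_j:=\max\{\|e(I)\|:I\subset W_j\text{ an interval}\}\to0. \tag{KC}$$

Conversely, (KC) implies convergence for $A=0$, by Steps 3 and 4.

Call a positive sequence $\{c_n\}$ *balanced* if $\sup_j(\max_{W_j}c_n/\min_{W_j}c_n)<\infty$. If $\{\beta_n/\alpha_n\}$ is balanced with bound $K$, then $\omega_j^\beta(r)\le\omega_j^\alpha(Kr)$, and therefore

$$D_j^\beta\le\sqrt K\,D_j^\alpha. \tag{14}$$

**Theorem 2** *Assume (3). Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and concave, with $\omega(0)=0$. Consider errors such that*

$$\|e(I)\|\le\omega(\alpha(I))\quad\text{for every interval }I\text{ contained in a window}. \tag{15}$$

- (i) *Suppose that $\int_0^1\omega(r)r^{-3/2}dr<\infty$. With dyadic steps, (1) converges for every $A$ if and only if (KC) holds. If $\{\beta_n/\alpha_n\}$ is balanced, (1) converges for every subdifferential if and only if (KC) holds.*
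- (ii) *Suppose that the integral diverges and $\dim H=\infty$. Then there are errors satisfying (15) and (KC), and a normal cone operator for which (1) does not converge, whatever the steps.*

*Proof* (i) Necessity follows by taking $A=0$. Conversely, $\omega_j^\alpha(r)\le\min\{\omega(2r),\varepsilon_j\}$. Under (KC), dominated convergence gives $D_j^\alpha\to0$. Apply Theorem 1(b), or (14) and Theorem 1(c).

(ii) We adapt the standard construction of unbounded functions with a prescribed $L^2$ modulus of continuity. For $k\ge0$, let $\lambda_k$ be the slope of the chord of $\omega$ over $[2^{-k-1},2^{-k}]$. Put $\lambda_{-1}=0$ and $w_k=2^{-k}(\lambda_k-\lambda_{k-1})\ge0$. The function

$$\tilde\omega(r)=\sum_{k\ge0}w_k\min\{1,2^kr\}$$

interpolates $\omega$ linearly between the points $2^{-k}$ and is constant for $r\ge1$. So $\tilde\omega\le\omega$ everywhere, and $\omega\le2\tilde\omega$ on $[0,1]$. Since $\int_0^\infty\min\{1,2^kr\}r^{-3/2}dr=4\cdot2^{k/2}$, we have $\sum2^{k/2}w_k=\infty$.

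For each $i$ we may therefore choose finitely many numbers $c_{ik}\in[0,w_k]$, $k\ge i$, with $\sum_k2^{k/2}c_{ik}=1$. Identify $L^2(\mathbb R)$ with a closed subspace of $H$, and put

$$h_k(\tau)=2^{k/2}\max\{1-2^k|\tau|,0\},\qquad f_i=\tfrac12\sum_kc_{ik}h_k.$$

We have $\|h_k\|\le1$ and $\|h_k(\cdot-r)-h_k\|\le2\min\{1,2^kr\}$ for $r\ge0$. Consequently

$$f_i(0)=\tfrac12,\qquad\|f_i\|\le2^{-i/2},\qquad\|f_i(\cdot-r)-f_i\|\le\omega(r).$$

As $f_i$ is continuous and $\alpha_n\to0$, we can choose $j_1<j_2<\dots$ such that $f_i\ge1/4$ on $[0,\alpha_n]$ for all $n\in W_{j_i}$. With $\tau_n=\alpha([0,n))$, define

$$e_n=f_i(\cdot-\tau_{n+1})-f_i(\cdot-\tau_n)\qquad(n\in W_{j_i}),$$

and $e_n=0$ on the other windows. The sums telescope, so (15) and (KC) hold. The function $\max_{n\in W_{j_i}}f_i(\cdot-\tau_n)$ is at least $1/4$ on an interval of length at least $1$. Lemma 2(ii) gives $M_{j_i}\ge1/4-3\|f_i\|$, and Lemma 2(i) completes the proof. □

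**Theorem 3** *Assume (3). Let the errors be pairwise orthogonal, and let $\{\alpha_n\}$ and $\{\|e_n\|\}$ be balanced. Consider the condition*

$$\|e_n\|=o\Big(\frac{\sqrt{\alpha_n}}{\log(1/\alpha_n)}\Big). \tag{16}$$

- (i) *Under (16), algorithm (1) converges for every $A$ if the steps are dyadic, and for every subdifferential if the steps are balanced.*
- (ii) *If (16) fails, there is a normal cone operator for which (1) does not converge, whatever the steps.*
- (iii) *If the steps are balanced, (1) converges for every $A$ if and only if $\|e_n\|=o(\alpha_n^{3/4})$. The "if" part holds for all steps.*

*Proof* Write $W_j=[s,s')$, $N=s'-s$ and $\sigma=\max_{W_j}\|e_n\|$. On $W_j$, $\alpha_n$ is comparable to $1/N$ and $\|e_n\|$ to $\sigma$. Thus $N\to\infty$, and (16) means $\sigma\sqrt N\log N\to0$. Below, $j$ is large, and $c,C$ denote positive constants independent of $j$.

(i) By orthogonality, $\|e(I)\|\le\sigma\sqrt{|I|}$. Hence $\omega_j^\alpha(r)\le C\sigma\sqrt{N\min\{r,1\}}$. Also $\omega_j^\alpha(r)=0$ for $r<c/N$. So $D_j^\alpha\le C\sigma\sqrt N\log N$, and Theorem 1 and (14) apply.

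(ii) We use the triangular matrix underlying Menshov's example (cf. [8, 10]). Let $H_j=\operatorname{span}\{e_n:n\in W_j\}$, and let $Z:\mathbb R^N\to H_j$ send the $k$th unit vector to $E_{s+k}$. In the basis $\{e_n/\|e_n\|\}$, the matrix of $Z$ is $\operatorname{diag}(\|e_n\|)$ times the triangular matrix of ones. The latter has singular values

$$\Big(2\sin\frac{(2k-1)\pi}{4N+2}\Big)^{-1}\ge\frac N{\pi k},\qquad1\le k\le N.$$

The polar decomposition of $Z$ therefore provides an orthonormal basis $f_1,\dots,f_N$ of $H_j$ with

$$\sum_{k=1}^N\langle E_{s+k},f_k\rangle=\operatorname{tr}(Z^*Z)^{1/2}\ge c\sigma N\log N.$$

These bases, for all $j$, identify $\bigoplus_jH_j$ with $\ell^2$. The $N$ coordinates of $\max_nE_n$ in $H_j$ have sum at least $c\sigma N\log N$. By the Cauchy–Schwarz inequality and Lemma 2(ii),

$$M_j\ge\sigma\sqrt N\,(c\log N-1).$$

If (16) fails, this does not tend to zero, and Lemma 2(i) applies.

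(iii) For sufficiency, take the chain $T_0\subset T_1=W_j$, where $T_0$ consists of every $\lceil\sqrt N\rceil$th index starting from $s$. All $\kappa_t$ equal $1$, and $\|e(I_t)\|\le C\sigma N^{1/4}$. Thus $\Gamma_j\le C\sigma N^{3/4}$, and Theorem 1(a) applies.

For necessity, identify the closed span of the errors with $\ell^2$ through the basis $\delta_n=e_n/\|e_n\|$. Define bounded linear operators by $S\delta_n=\delta_{n+1}$ and $\Lambda\delta_n=\beta_n^{-1/2}\delta_n$. Let

$$A=\Lambda(\mathrm{Id}-S)\Lambda,$$

extended by zero on the orthogonal complement. This operator is bounded, linear and monotone, hence maximal monotone.

We have $A\Lambda=\Lambda\mathcal L$, where $\mathcal L=(\mathrm{Id}-S)\Lambda^2$. On $\ell^1$, the operator $-\mathcal L$ generates the pure birth process which stays at $n$ for an exponential time of mean $\beta_n$ and then moves to $n+1$. Thus $J_\beta\Lambda=\Lambda(\mathrm{Id}+\beta\mathcal L)^{-1}$ on $\ell^1$, and $(\mathrm{Id}+\beta\mathcal L)^{-1}$ advances the law of the process by an independent exponential time of mean $\beta$. With $m=s+\lfloor N/2\rfloor$, (7) gives

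$$z_m=\Lambda\sum_{n=s}^{m-1}\|e_n\|\beta_n^{1/2}p_n.$$

Here $p_n$ is the law of the process started at $n$ and observed at an independent time $Y$. This time is a sum of independent exponential variables with means $\beta_{n+1},\dots,\beta_{m-1}$.

Let $l=\lceil C\sqrt N\rceil$, so that $[m-l,m+l]\subset W_j$ for large $j$. Fix $n\in[s,m-l)$, and let $\theta_k$ be the time at which the process reaches $k$. Let $\beta_-$ and $\beta_+$ be the least and greatest steps on $W_j$. Both $Y-\theta_{m-l}$ and $\theta_{m+l}-Y$ have mean at least $l\beta_--\beta_+$ and variance at most $2N\beta_+^2$. Since the steps are balanced, Chebyshev's inequality gives $p_n([m-l,m+l))\ge1/2$ once $C$ is large enough.

All terms of $z_m$ have nonnegative coordinates. It follows that the $2l$ coordinates of $z_m$ with indices in $[m-l,m+l)$ have sum at least $c\sigma N$. Hence $M_j\ge\|z_m\|\ge c\sigma N^{3/4}$, with a smaller $c$. By Lemma 2(i), convergence for $A$ forces $\sigma N^{3/4}\to0$. □

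## 3 Concluding remarks

Theorem 2(i) applies to $\omega(r)=Cr^\gamma$ with $1/2<\gamma\le1$. In particular, if $\|e_n\|=O(\alpha_n)$ and the steps are dyadic, then (1) converges for all operators as soon as it converges for $A=0$. For such errors, the proof in [3] gives boundedness of the iterates.

If exponentially large steps are acceptable, the errors need not be compared with $\alpha_n$ inside the windows. Both alternatives in (2) satisfy the following hypothesis with $p=1$.

**Corollary 1** *Let $\{\alpha_n\}$ be as in (3), and take $\beta_n=(j+1)2^{s_{j+1}-n}$ for $n\in W_j$. Suppose that, for some $p\in[1,2)$ and $P<\infty$, we have $\sum_i\|e(I_i)\|^p\le P$ whenever the $I_i$ are disjoint intervals in one window. Then (1) converges for every $A$ if and only if (KC) holds.*

*Proof* Necessity follows from $A=0$. For these steps, $\kappa_t\le2$ in every chain. So the chain of Step 2(b), built from the $\mu$-cells, gives $\Gamma_j\le8D_j^\mu$ for any positive $\mu$.

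For $s_j\le n\le s_{j+1}$, let $P_n$ be the largest value of $\sum_i\|e(I_i)\|^p$ over disjoint intervals in $[s_j,n)$. Put $\mu_n=P_{n+1}-P_n+\alpha_n$ on $W_j$. Then $\|e(I)\|^p\le\mu(I)$ for intervals $I\subset W_j$, and $\mu(W_j)\le P+2$. Hence

$$\omega_j^\mu(r)\le\min\{((P+2)r)^{1/p},\varepsilon_j\}.$$

Under (KC), $D_j^\mu\to0$ by dominated convergence, and Theorem 1(a) applies. □

In [3, Corollary 1], large errors are accommodated by enlarging $\alpha_n$ according to $\|e_n\|$. Here $\{\alpha_n\}$ is prescribed, and the steps (6) depend neither on the errors nor on the operator. By Theorem 3(iii), constant steps cannot replace them in Theorem 1(b). For the minimization of a convex functional no special steps are needed: by (14), the condition $D_j^\alpha\to0$ suffices whenever $\{\beta_n/\alpha_n\}$ is balanced.

Random errors with $\mathbb E\langle e_m,e_n\rangle=0$ for $m\ne n$ are orthogonal in $L^2(\Omega;H)$, and $A$ extends canonically to that space. The proof of Theorem 3(i) uses only an upper bound on the norms. So, for balanced $\{\alpha_n\}$ and dyadic steps, $\mathbb E\|x_n-P_Fu\|^2\to0$ provided that $\mathbb E\|e_n\|^2=o(\alpha_n/\log^2(1/\alpha_n))$. No independence or martingale property is required.

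Our conditions are proved to be necessary only within the classes of errors in Theorems 2 and 3 and Corollary 1, and the counterexamples use infinite dimension. This leaves a question. In an infinite-dimensional space, is there, for each $\{\alpha_n\}$, a single choice of steps that gives convergence for all operators under every error sequence for which some choice of steps does?
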